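# THE PRICE OF THE FOLLOWER'S DIMENSION IN BILEVEL PERFORMATIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AdaBiO algorithm finds an $\epsilon$-stationary point of a nonconvex bilevel performative risk from $\widetilde O(\epsilon^{-1})$ exploratory samples, but this bound hides the dimension $d_y$ of the lower-level variable. We determine how far its upper-level exploration can be reduced. We consider location families with known base distributions, constant regularity bounds and bounded lower-level responses, and we charge each deployment its squared norm. Let $\epsilon$ be small and let the upper-level dimension satisfy $C\log d_y\le d_x\le d_y/C$. With unlimited computation and $\epsilon\le d_x/d_y$, the minimax cost is $\widetilde\Theta(d_x^{5/3}d_y^{1/3}\epsilon^{-1})$. If the losses can be inspected at only $Q$ upper-level points, where $C/\epsilon\le Q\le e^{cd_x}$, the minimax cost is $\widetilde\Theta(\min\{d_xd_y\epsilon^{-1},d_x^2\epsilon^{-3/2}\})$. This is an unconditional polynomial gap between what the data permit and what algorithms with subexponentially many loss evaluations can achieve. Both lower bounds hold for adaptive randomized algorithms, with scalar Gaussian data and an identity lower-level Hessian.

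## 1 INTRODUCTION

In performative prediction, a deployed decision changes the distribution on which it is evaluated (Perdomo et al., 2020). The bilevel version has two such decisions. A leader chooses an upper-level (UL) variable, a follower chooses a lower-level (LL) variable, and each affects the other's data (Lu, 2023). The leader solves

$$\min_{x\in\mathbb R^{d_x}}\Phi(x)=\mathop{\mathbb E}_{\xi\sim\mathcal C(y^*(x))}f(x,y^*(x);\xi),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\mathop{\mathbb E}_{\zeta\sim\mathcal D(x)}g(x,y;\zeta).\tag{1}$$

An output $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.

AdaBiO (Anonymous, 2026) finds such a point when $\mathcal C$ and $\mathcal D$ are location families with unknown matrices. It learns the UL matrix by perturbing $y$ in all $d_y$ directions, and uses $\widetilde O(\epsilon^{-1})$ samples when dimensions and trajectory norms are treated as constants. In many bilevel problems, however, $x$ is a list of hyperparameters and $y$ is a much larger model. The risk depends on the UL map only along the $d_x$-dimensional response surface $\{y^*(x)\}$. How much of the follower's dimension must the learner pay for?

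Three features make this question difficult. First, the response surface can bend through all $d_y$ directions, so there is no small subspace to estimate. Second, the learner needs only one stationary point, so lower bounds for estimating the matrix, or the hypergradient at a prescribed point, do not apply. Third, the usual lower bounds for stationarity hide the objective behind a local oracle. Here the losses may be fully known, and a single deployment can mix information from distant parts of the landscape.

### 1.1 Contributions

We measure UL exploration by its *energy* $\sum_i\|y_i\|^2$, summed over deployments. For unit-norm deployments, this is the number of samples. Our results use Assumptions 1–3, and the lower bounds also require small $\epsilon$ and $C\log d_y\le d_x\le d_y/C$.

- **A cube-root law.** With known losses and $\epsilon\le d_x/d_y$, the optimal energy is $\widetilde\Theta(\sigma^2d_x^{5/3}d_y^{1/3}/\epsilon)$, where $\sigma$ is the noise level. The optimal method learns the map coarsely everywhere and accurately along one short path.
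- **A statistical–computational gap.** If the number of UL points at which the losses may be inspected lies between $C/\epsilon$ and $e^{cd_x}$, the optimal energy is $\widetilde\Theta(\sigma^2\min\{d_xd_y/\epsilon,\ d_x^2/\epsilon^{3/2}\})$. For $\epsilon\le(d_x/d_y)^2$, this is larger by a factor $(d_y/d_x)^{2/3}$, up to a logarithm.
- **Limits of dimension-free exploration.** An energy bound $\widetilde O(\mathrm{poly}(d_x)/\epsilon)$ cannot hold uniformly in $d_y$. The best uniform exponent of $1/\epsilon$ is $3/2$ under the inspection limit above, and at least $4/3$ without it.

**Table 1: UL energy for reaching an $\epsilon$-stationary point, up to logarithmic factors.**

| Result | Energy divided by $\sigma^2$ | Regime | Matching lower bound |
|---|---|---|---|
| AdaBiO analysis | $d_y^2\epsilon^{-1}$ | bounded trajectory | × |
| This paper, limited inspections | $d_xd_y\epsilon^{-1}$ | $\epsilon\le(d_x/d_y)^2$ | ✓ |
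| This paper, limited inspections | $d_x^2\epsilon^{-3/2}$ | $\epsilon\ge(d_x/d_y)^2$ | ✓ |
| This paper, known losses | $d_x^{5/3}d_y^{1/3}\epsilon^{-1}$ | $\epsilon\le d_x/d_y$ | ✓ |

The AdaBiO paper leaves the dimension inside a constant. The first row is read from the noise term in its Eq. (35), which calls for about $\sigma^2d_y/\epsilon$ probes of squared norm about $d_y$. Corollary 1 gives the full conditions for the other rows.

## 2 EXPLORATION MODEL AND PROPOSED ALGORITHM

### 2.1 Location Families and the Cost of Exploration

An LL deployment of $x$ returns $\zeta^{(0)}+A^{(d)}x$, and a UL deployment of $y$ returns $\xi^{(0)}+A^{(c)}y$. Each uses a fresh base sample. The matrices are unknown. The base distributions are known, which corresponds to AdaBiO drawing base samples without counting them as exploration. We write $A=A^{(c)}$ and $\rho=d_y/d_x$. Matrix norms are operator norms.

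The size of a deployment must be charged somehow, since $d_y$ very large deployments would determine $A$ to any accuracy. An algorithm has *energy budget* $E$ if its UL deployments satisfy $\sum_i\|y_i\|^2\le E$ on every run. It may be adaptive and randomized, and its number of actions may be bounded by any finite number.

An *inspection* of $x$ reveals the values and all existing derivatives of $f$ and $g$ at that $x$, for every value of their other arguments. A stochastic gradient, Jacobian-vector product or Hessian-vector product costs at most one inspection. We count inspections and do not count arithmetic.

### 2.2 Hypergradient Estimation Along the Response Surface

Define

$$F(x,y,\mu)=\mathbb Ef(x,y;\xi^{(0)}+\mu),\qquad Y(x,\nu)=\arg\min_y\mathbb Eg(x,y;\zeta^{(0)}+\nu).$$

Then $y^*(x)=Y(x,A^{(d)}x)$. Let $J(x)$ be its Jacobian and let $H(x)=[y^*(x),J(x)]$. The chain rule gives

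$$\nabla\Phi(x)=\nabla_xF+J^\top\nabla_yF+(AJ)^\top\nabla_\mu F,\tag{2}$$

evaluated at $(x,y^*(x),Ay^*(x))$. Thus the hypergradient at $x$ uses only the $d_x+1$ columns of $AH(x)$.

Given an estimate $\widehat A^{(d)}$, define $\hat y(x)=Y(x,\widehat A^{(d)}x)$, its Jacobian $\widehat J$, and $\widehat H=[\hat y,\widehat J]$. Given an estimate $\widehat M_r=[\hat\mu_r,\widehat G_r]$ of $AH(x_r)$, set

$$\widehat\nabla_r=\nabla_xF+\widehat J(x_r)^\top\nabla_yF+\widehat G_r^\top\nabla_\mu F,\tag{3}$$

evaluated at $(x_r,\hat y(x_r),\hat\mu_r)$.

Let $\delta=c\sqrt\epsilon\le1$, $\Lambda=C\log(d_x/\epsilon)$ and $n(\gamma)=\lceil\sigma^2d_x\Lambda/\gamma^2\rceil$. To *measure $u$ at level $\gamma$*, deploy $u/\|u\|$ a total of $n(\gamma)$ times and return $\|u\|$ times the sample mean. Return zero if $u=0$. We use this operation in two ways.

**Sweep at level $\gamma$.** Measure every coordinate vector of $\mathbb R^{d_y}$ at level $\gamma$. The results are the columns of $\widehat A$. Put $\widehat\Phi(x)=F(x,\hat y(x),\widehat A\hat y(x))$.

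**Tracking.** If $r$ is a multiple of $\lceil1/\delta\rceil$, obtain $\widehat M_r$ by measuring the columns of $\widehat H(x_r)$ at level $\delta$. Otherwise, measure the columns of $\widehat H(x_r)-\widehat H(x_{r-1})$ at level $\sqrt\delta$ and add the result to $\widehat M_{r-1}$. This applies the recursion of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018) to the distribution map.

### 2.3 Coarse Search Followed by Local Descent

The algorithm has a path-length parameter $S\in[1,1/\delta]$. With $L$ and $C_1$ from Section 3, put

$$R=\lceil3C_1S/\delta\rceil+1,\qquad D=L/\delta+R\delta,\qquad\mathcal X=\{x\in(\delta/\sqrt{d_x})\mathbb Z^{d_x}:\|x\|\le D\}.$$

Let $[x]$ denote coordinatewise rounding toward zero onto this lattice. There are three modes.

| Mode | $S$ | Sweep level | $\widehat M_r$ |
|---|---|---|---|
| Global (requires $\rho^{1/3}\le1/\delta$) | $\rho^{1/3}$ | $S\delta$ | tracking |
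| Local | $1/\delta$ | no sweep | tracking |
| Plug-in | $1/\delta$ | $\delta$ | $\widehat A\widehat H([x_r])$ |

**Algorithm 1**

1. For each $j\le d_x$, make $n(\delta)$ LL deployments of $De_j$. Their mean, divided by $D$, is column $j$ of $\widehat A^{(d)}$.
2. Perform the sweep, if the mode has one.
3. In global mode, let $x_0$ minimize $\widehat\Phi(x)+\delta\|x\|$ over $x\in\mathcal X$ with $\|x\|\le L/\delta$. Otherwise set $x_0=0$.
4. For $r=0,\dots,R-1$, compute $\widehat\nabla_r$. If $\|\widehat\nabla_r\|\le(2C_1+2)\delta$, return $x_r$. Otherwise set $x_{r+1}=x_r-\delta\widehat\nabla_r/\|\widehat\nabla_r\|$.
5. Return $x_R$.

In global mode, the sweep costs about $\sigma^2d_xd_y/(S^2\epsilon)$ and leaves a descent path of length $O(S)$. Tracking that path costs about $\sigma^2d_x^2S/\epsilon$. Balancing the two costs gives the cube root.

## 3 MAIN THEORETICAL RESULTS

Fix $L\ge1$ and $\sigma\ge1$. The first two assumptions are those of AdaBiO, with the regularity constants merged into $L$ and the noise scale made explicit. The third corresponds to the regime in which that paper treats the LL trajectory norm as a constant.

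**Assumption 1.** *Both maps are location families with $\|A^{(c)}\|,\|A^{(d)}\|\le L$. Each base vector $Z\in\{\xi^{(0)},\zeta^{(0)}\}$ is centered and satisfies $\mathbb E\exp(\|Z\|^2/\sigma^2)\le e$.*

**Assumption 2.** *The loss $g$ is twice continuously differentiable, has finite expectations, and is $(1/L)$-strongly convex in $y$. The gradient of $f$ and the Jacobian of $\nabla_yg$, taken in all three arguments, are bounded by $L$ and are $L$-Lipschitz.*

**Assumption 3.** *$\Phi(0)-\inf\Phi\le L$ and $\sup_x\|y^*(x)\|\le L$.*

Let $\mathsf E_Q(\epsilon)$ be the infimum of the budgets with which some algorithm, using at most $Q$ inspections, returns an $\epsilon$-stationary point on every such instance. Define $\mathsf E_\infty(\epsilon)$ in the same way, with $f$ and $g$ given in full. Unspecified constants depend only on $L$.

**Proposition 1 (Estimation error).** *Under Assumptions 1–3, there is $C_1\ge L$, depending only on $L$, such that $\Phi$ is $C_1$-Lipschitz and $C_1$-smooth and the following holds. If the constant in $\Lambda$ is large enough, then with probability at least $1-\delta^2$:*

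1. *$\|\widehat\nabla_r-\nabla\Phi(x_r)\|\le C_1\delta$ at every iteration;*
2. *if the mode has a sweep at level $\gamma$, then $|\widehat\Phi-\Phi|\le C_1\gamma$ on $\mathcal X$.*

**Theorem 1 (Upper bounds).** *Let $d_y\ge d_x$ and $\epsilon\le1/2$. Then*

$$\mathsf E_\infty(\epsilon)\le C\frac{\sigma^2d_x^2}{\epsilon}\min\{\rho^{1/3},\epsilon^{-1/2}\}\log\frac{d_x}\epsilon,$$

*and, for $Q\ge C/\epsilon$,*

$$\mathsf E_Q(\epsilon)\le C\frac{\sigma^2d_x^2}{\epsilon}\min\{\rho,\epsilon^{-1/2}\}\log\frac{d_x}\epsilon.$$

*Algorithm 1 attains both bounds with unit-norm UL deployments. The first uses at most $\exp(Cd_x\log(d_x/\epsilon))$ inspections. Both use $O(\sigma^2d_x^2\epsilon^{-1}\log(d_x/\epsilon))$ LL deployments of norm $O(\epsilon^{-1/2})$.*

The lower bounds rest on the next lemma. Call a sequence $\theta_1,\dots,\theta_N$ in a Euclidean space *$\eta$-Gaussian* if its empirical measure and the standard Gaussian measure differ by at most $\eta$ on every set $\{\theta:\mathsf q(\theta)>0\}$, where $\mathsf q$ is a polynomial of degree at most two.

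**Lemma 1 (Adaptive list decoding).** *Let $\theta_1,\dots,\theta_N$ be $\eta$-Gaussian and let $v$ be uniform on $[N]$. A deterministic decoder adaptively chooses a bounded number of vectors $\ell_i$, with $\sum_i\|\ell_i\|^2\le\tau$ on every run. It observes $\langle\theta_v,\ell_i\rangle$ plus independent standard Gaussian noise, and outputs a list of at most $4\eta N$ indices. Then the list contains $v$ with probability at most $2\sqrt{5\eta e^\tau}$.*

The bound does not depend on the norms of the $\theta_v$. This is what gives the sharp power of $d_x$ below.

**Theorem 2 (Lower bounds).** *There are absolute constants $L_0,C_0,c_0>0$ such that the following hold whenever $L\ge L_0$, $\epsilon\le c_0$ and $C_0\log d_y\le d_x\le d_y/C_0$.*

- ***(a) Known losses:*** $\ \mathsf E_\infty(\epsilon)\ge c_0\sigma^2d_x^2\epsilon^{-1}\min\{\rho^{1/3},\epsilon^{-1/3}\}$.
- ***(b) Limited inspections:*** *if $Q\le e^{c_0d_x}$, then* $\mathsf E_Q(\epsilon)\ge c_0\sigma^2d_x^2\epsilon^{-1}\min\{\rho,\epsilon^{-1/2}\}$.

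*The hard instances have scalar Gaussian $\xi$, $f=f_0(x)+\xi$ and $g=\frac12\|y-\phi(x)\|^2$.*

**Corollary 1 (Minimax rates).** *Under the conditions of Theorem 2, up to a factor $O(\log(d_x/\epsilon))$,*

$$\mathsf E_\infty(\epsilon)\asymp\frac{\sigma^2d_x^{5/3}d_y^{1/3}}\epsilon\quad\text{if }\epsilon\le\frac{d_x}{d_y},$$

$$\mathsf E_Q(\epsilon)\asymp\sigma^2\min\Big\{\frac{d_xd_y}\epsilon,\frac{d_x^2}{\epsilon^{3/2}}\Big\}\quad\text{if }\frac C\epsilon\le Q\le e^{c_0d_x}.$$

**Remark 1.** Take $\sigma=1$, $d_x=\lceil\log^2(1/\epsilon)\rceil$ and $d_y=\lceil d_x\epsilon^{-1/2}\rceil$, and let $\epsilon\to0$. With unlimited computation, $\widetilde\Theta(\epsilon^{-7/6})$ unit-norm UL samples are necessary and sufficient. Every algorithm making $\mathrm{poly}(1/\epsilon)$ loss or derivative evaluations needs $\Omega(\epsilon^{-3/2})$ such samples. The sample and computational complexities that AdaBiO reports separately therefore cannot be optimized separately.

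## 4 CONSTRUCTION OF THE HARD INSTANCES

The risk contains a hidden valley made of $T$ consecutive *rooms*, and all approximate stationary points lie in the last room. Inside each room, a slope of order $\sqrt\epsilon$ points to the next one. Reading this slope costs energy of order $\sigma^2d_x^2/\epsilon$. The valley has depth up to order $T\sqrt\epsilon$, so a learner might instead try to detect a deep room directly. The follower spreads that signal over $d_y$ coordinates, which prevents this shortcut as long as $T^3\lesssim\rho$.

**The landscape.** Put $d=d_y$, $m=\lfloor(d_x-1)/2\rfloor$ and $k=2m+1$. Write $x=(s,z_0,z_1)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, leaving one coordinate unused if $d_x$ is even. For any integer $t$, let $z_t=z_{t\bmod2}$. Fix smooth scalar functions with the following properties.

- $\vartheta$ is nondecreasing, equals $0$ on $(-\infty,\frac13]$, and equals $1$ on $[\frac23,\infty)$.
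- $\omega$ takes values in $[0,1]$, equals $1$ on $[\frac13,\frac23]$, and vanishes outside $[\frac14,\frac34]$.
- $\beta,\alpha,\chi$ decrease from $1$ to $0$ on $[\frac18,\frac14]$, $[\frac14,\frac25]$, $[3,4]$, respectively, and are constant on either side. Also, $\beta'<0$ on $(\frac18,\frac14)$.
- $h$ is nondecreasing, vanishes on $[0,2]$, and has $h'=1$ on $[3,\infty)$.

For an integer $T\ge2$, let $\omega_t=\omega(s-t)$ and $w(s)=1+2\int_0^s(1-\vartheta(u-T))\,du$. Then $w=2s+1$ for $s\le T$, and $1\le w\le2T+3$ for $s\ge0$. Define a partition of unity by

$$\pi_0=1-\vartheta(s),\qquad\pi_t=\vartheta(s-t+1)-\vartheta(s-t)\quad(0<t<T),\qquad\pi_T=\vartheta(s-T+1).$$

Given centers $c_1,\dots,c_T\in\mathbb R^m$ of norm at most $3/2$, set

$$r_t=\|z_t-c_t\|,\quad\alpha_t=\alpha(r_t),\quad\beta_t=\beta(r_t),\quad q_t=\chi(\|z_t\|)\big(\tfrac12\|z_t\|^2-\langle c_t,z_t\rangle-9\big).$$

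Put $\alpha_0=\beta_0=1$ and $q_0=0$. Define

$$V=\sum_{t=0}^T\pi_t\beta_t,\qquad P=\sum_{t=0}^{T-1}\omega_t(\alpha_tq_{t+1}+\alpha_{t+1}q_t),$$

$$U=K\big(s-wV+h(\|z_0\|)+h(\|z_1\|)\big)+P.\tag{4}$$

**Lemma 2 (Location of stationary points).** *For a sufficiently large absolute constant $K$, the inequality $\|\nabla U(x)\|<1/8$ implies $r_T<1/4$.*

**Linear features.** For each $t\in[T]$, take $N$ candidate centers $c_{t,v}$ of norm at most $3/2$ and pairwise distance at least $1$. For a given pair $(t,v)$, abbreviate

$$r=\|z_t-c_{t,v}\|,\qquad z=z_{t+1}=z_{t-1},$$

$$b^+=\mathbf 1_{t<T}\,\omega_t\,\alpha(r)\chi(\|z\|),\qquad b^-=\mathbf 1_{t>1}\,\omega_{t-1}\,\alpha(r)\chi(\|z\|).$$

Define

$$W_{t,v}=-Kw\pi_t\beta(r)+(b^++b^-)\big(\tfrac12\|z\|^2-9\big),\qquad\psi_{t,v}=\big(W_{t,v}/T,\,-b^+z,\,-b^-z\big)\in\mathbb R^k.$$

Each $\psi_{t,v}$ is built from fixed profiles, radial cutoffs that are constant near their centers, and polynomials on a bounded ball. Also, $w/T$ is bounded where it occurs. Hence $\psi_{t,v}$ and its first two derivatives have operator norms at most an absolute constant $C_\psi\ge1$.

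The support of $\psi_{t,v}$ lies in $\{r\le2/5,\ |s-t|\le3/4\}$, except that $s$ is unbounded above when $t=T$. Thus every point belongs to at most two supports.

A *path* is a sequence $(v_1,\dots,v_T)\in[N]^T$ with $v_1=1$. It selects the centers $c_t=c_{t,v_t}$. Interpreting centers with index $0$ or $T+1$ as zero vectors, expansion of (4) gives

$$U=U_0+\sum_{t=1}^T\big\langle(T,c_{t+1},c_{t-1}),\psi_{t,v_t}\big\rangle,\tag{5}$$

where $U_0=K(s-w\pi_0+h(\|z_0\|)+h(\|z_1\|))+\omega_0q_1$ does not depend on the path.

**The bilevel problem.** Let $\lambda=32\sqrt\epsilon$ and $c_*=(1152\,C_\psi)^{-2}$. The two parts of Theorem 2 use the following choices.

| | Part (a) | Part (b) |
|---|---|---|
| $T$ | $\lfloor\min\{c_*d/m,\epsilon^{-1}\}^{1/3}\rfloor$ | $\lfloor\min\{c_*d/m,\epsilon^{-1/2}\}\rfloor$ |
| $\Gamma$ | $T^3$ | $T$ |
| $u_t$ | $(T,c_{t+1},c_{t-1})$ | $(0,c_{t+1},c_{t-1})$ |
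| $f_0$ | $\lambda U_0$ | $\lambda(U_0+\sum_tW_{t,v_t})$ |

In part (a), the whole hidden valley is stored in the distribution map. In part (b), its walls are stored in the loss and only its slopes are stored in the map. For large $C_0$ and small $c_0$, both choices satisfy

$$2\le T\le\Gamma\le c_*d/m,\qquad T\|u_t\|^2\le5\Gamma,\qquad\epsilon\Gamma\le1,\qquad\epsilon T^2\le1.\tag{6}$$

Given matrices $B_{t,v}\in\mathbb R^{d\times k}$, put

$$\phi=\sum_{t,v}B_{t,v}\psi_{t,v},\qquad a=\lambda\sum_tB_{t,v_t}u_t.$$

The instance is

$$g=\tfrac12\|y-\phi(x)\|^2,\qquad f=f_0(x)+\xi,\qquad\mathcal C(y)=\mathcal N(\langle a,y\rangle,\sigma^2/4),\qquad\zeta\equiv0.\tag{7}$$

**Lemma 3 (A suitable dictionary).** *Let $N=\lceil e^{m/100}\rceil$ and $\eta=e^{-m/400}$. Under the conditions of Theorem 2, the centers and matrices can be chosen so that:*

1. *the centers have the required norms and separation, and $\|B_{t,v}\|\le2$;*
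2. *for each $t$, the sequence $\theta_{t,v}=(\sqrt m\,c_{t,v},\sqrt d\,B_{t,v})$, $v\in[N]$, is $\eta$-Gaussian;*
3. *for at least half of all paths, instance (7) satisfies Assumptions 1–3, and $\|\nabla\Phi(x)\|\ge2\sqrt\epsilon$ whenever $r_T\ge1/4$.*

## 5 CONCLUSION

In the regimes of Corollary 1, the follower's dimension enters the cost of UL exploration through its cube root. With subexponentially many inspections, it enters linearly until the cost saturates at order $\epsilon^{-3/2}$. Our bounds for known losses do not match when $\epsilon$ is much larger than $d_x/d_y$, and the exponent that holds uniformly in $d_y$ is only located in $[4/3,3/2]$. We also leave open the dependence on the condition number, the optimal LL cost, and the case $d_x=o(\log d_y)$.

## REFERENCES

S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

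Anonymous. AdaBiO: Stochastic bilevel optimization for nonconvex performative risk. Submitted to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. arXiv:2102.04168, 2021.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

*Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

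S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.

C. Jin, L. Liu, R. Ge, and M. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.

A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

S. Lu. Bilevel optimization with coupled decision-dependent distributions. *ICML*, 2023.

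J. Miller, J. Perdomo, and T. Zrnic. Outside the echo chamber: Optimizing the performative risk. *ICML*, 2021.

L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

L. Qian, C. Liu, X. Cao, J. Zhao, and K.-Y. Lam. Federated bilevel performative prediction. arXiv:2606.19734, 2026.

N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

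S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. von Rohr, C. Vernade, and C. Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.

M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## A RELATED WORK

**Performative prediction.** Miller et al. (2021) and Jagadeesan et al. (2022) exploit location families in single-level problems. Lu (2023) and Qian et al. (2026) study bilevel stable points, and Farina & Perdomo (2026) bound the number of deployments needed for stability. The closest work is AdaBiO, from which we take the problem class and the hypergradient (2). It proves no lower bounds, and its estimator learns the entire UL matrix. We characterize the cost when the learner may choose which parts of that matrix to learn.

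**Lower bounds for stationarity.** Carmon et al. (2020) and Arjevani et al. (2023) establish oracle lower bounds through chain constructions. Gu et al. (2026) and Pan & Yang (2026) treat bilevel first-order oracles. Hidden valleys are a standard device in local search (Aldous, 1983; Vavasis, 1993; Aaronson, 2006; Hubáček & Yogev, 2017), and arXiv:2612.42959 uses successive rooms in fixed dimension. These results limit access to the objective, whereas Theorem 2(a) reveals both losses and allows arbitrary noisy linear measurements. Combining a global warm start with local descent is Aldous's idea. Jin et al. (2018) separate polynomial from exponential query budgets for finding local minima of a uniformly perturbed function. Their gap concerns the tolerable perturbation, and ours concerns adaptively collected data.

**Bandits and adaptive measurements.** Dong et al. (2021) find local optima in model-based bandits with deterministic rewards. Von Rohr et al. (2026) give stationarity upper bounds for noisy kernel models. The quadratic dimension cost of reading one slope is known from linear bandits (Shamir, 2015), and Rajaraman et al. (2023) prove stagewise information bounds for ridge bandits. Lemma 1 uses likelihood truncation in the manner of soft covering (Han & Verdú, 1993). The sequential argument in Appendix G is modeled on pointer chasing (Nisan & Wigderson, 1993).

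## B PROOF OF PROPOSITION 1

We use the following inequality (Juditsky & Nemirovski, 2008; Ghadimi & Lan, 2013, Lemma 2.3). Let $Z_i$ be Euclidean martingale differences with $\mathbb E[\exp(\|Z_i\|^2/s_i^2)\mid\mathcal F_{i-1}]\le e$ for deterministic $s_i$. Then $\|\sum_iZ_i\|$ exceeds $\sqrt2(1+u)(\sum_is_i^2)^{1/2}$ with probability at most $e^{-u^2/3}$. In particular,

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|>4\Big(\Lambda'\sum_is_i^2\Big)^{1/2}\Big)\le e^{-\Lambda'}\qquad(\Lambda'\ge1).\tag{8}$$

In the error bounds below, $C$ depends only on $L$, and not on the constants chosen in $R$, $\delta$ or $\Lambda$.

**Regularity.** The map $\bar g(x,y,\nu)=\mathbb E\nabla_yg(x,y;\zeta^{(0)}+\nu)$ has a bounded Lipschitz Jacobian, and $\partial_y\bar g\succeq I/L$. Implicit differentiation shows that $Y$ has Jacobian $-(\partial_y\bar g)^{-1}[\partial_x\bar g,\partial_\nu\bar g]$, which is bounded and Lipschitz. With Assumption 3, this makes $H$ bounded by $C$ and $C$-Lipschitz. Since $\nabla F$ is bounded and Lipschitz, (2) shows that $\Phi$ is $C$-Lipschitz and $C$-smooth. Comparing (2) with (3) also gives

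$$\|\widehat\nabla_r-\nabla\Phi(x_r)\|\le C\big(\|\widehat H(x_r)-H(x_r)\|+\|\widehat M_r-AH(x_r)\|\big).\tag{9}$$

**LL map.** By (8), except with probability $d_xe^{-\Lambda}$, each column of $\widehat A^{(d)}$ has error at most $4\delta/(D\sqrt{d_x})$. Then $\|\widehat A^{(d)}-A^{(d)}\|\le4\delta/D$, and the regularity of $Y$ yields

$$\|\widehat H(x)-H(x)\|\le C\delta\qquad(\|x\|\le D).\tag{10}$$

Condition on LL samples for which this holds. All iterates have norm at most $D$ by construction.

**Sweep.** For a fixed $u$, the vector $(\widehat A-A)u$ is a sum of independent terms with $\sum_is_i^2=\sigma^2\|u\|^2/n(\gamma)$. By (8) with $\Lambda'=d_x\Lambda$, its norm is at most $4\gamma\|u\|$ except with probability $e^{-d_x\Lambda}$. Apply this to $u=\widehat H(x)b$, with $x\in\mathcal X$ and $b$ in a $1/2$-net of the unit sphere of $\mathbb R^{d_x+1}$. Except with probability $|\mathcal X|5^{d_x+1}e^{-d_x\Lambda}$,

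$$\max_{x\in\mathcal X}\|(\widehat A-A)\widehat H(x)\|\le C\gamma.\tag{11}$$

Since $\gamma\ge\delta$ and $F$ is Lipschitz, (10) and (11) prove claim 2. In plug-in mode, $\gamma=\delta$ and $\|[x_r]-x_r\|\le\delta$, so they also give $\|\widehat M_r-AH(x_r)\|\le C\delta$.

**Tracking.** By (10), $\|\widehat H(x_r)-\widehat H(x_{r-1})\|\le C\delta$. Each column of $\widehat M_r-A\widehat H(x_r)$ is the sum of the measurement errors since the last reset. These are martingale differences, which we take to be zero after termination. They satisfy

$$\sum_is_i^2\le\frac{C\sigma^2}{n(\delta)}+\lceil1/\delta\rceil\frac{C\sigma^2\delta^2}{n(\sqrt\delta)}\le\frac{C\delta^2}{d_x\Lambda}.$$

Except with probability $R(d_x+1)e^{-\Lambda}$, every column at every iteration has norm at most $C\delta/\sqrt{d_x}$. Hence $\|\widehat M_r-AH(x_r)\|\le C\delta$ here as well, and (9) proves claim 1.

Finally, $R=O(\delta^{-2})$, $D=O(\delta^{-1})$ and $|\mathcal X|\le(3D\sqrt{d_x}/\delta)^{d_x}$. A large enough constant in $\Lambda$ makes the total failure probability at most $\delta^2$. ∎

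## C PROOF OF THEOREM 1

**Stationarity.** Work on the event of Proposition 1, and let $\Psi(x)=\Phi(x)+\delta\|x\|$. By Assumption 3, $\Psi$ has a minimizer $x^\circ$ with $\|x^\circ\|\le L/\delta$. In global mode,

$$\Psi(x_0)\le\Psi([x^\circ])+2C_1S\delta\le\min\Psi+3C_1S\delta.$$

In the other modes, the same final bound holds because $x_0=0$ and $S\delta=1$.

An iteration that does not stop satisfies

$$\Phi(x_{r+1})\le\Phi(x_r)-\delta(\|\widehat\nabla_r\|-C_1\delta)+C_1\delta^2/2\le\Phi(x_r)-2\delta^2.$$

It therefore lowers $\Psi$ by at least $\delta^2$. Since $R\delta^2>3C_1S\delta$, the algorithm stops in Step 4, at a point with $\|\nabla\Phi\|\le(3C_1+2)\delta$. Including the failure event,

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le\big((3C_1+2)^2+C_1^2\big)\delta^2\le\epsilon$$

for a small enough constant in $\delta$.

**Cost.** A sweep uses $d_yn(\gamma)$ samples. Tracking has $O(S)$ resets, and each period between resets uses at most

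$$(d_x+1)\big(n(\delta)+\lceil1/\delta\rceil n(\sqrt\delta)\big)=O(\sigma^2d_x^2\Lambda/\delta^2)$$

samples. In units of $\sigma^2d_x^2\Lambda/\delta^2$, global mode costs $O(\rho/S^2+S)=O(\rho^{1/3})$, local mode costs $O(1/\delta)$, and plug-in mode costs $O(\rho)$.

One inspection of $x$ determines $\widehat H(x)$ and all values and gradients of $F$ at that $x$. The local and plug-in modes thus use at most $2R=O(1/\epsilon)$ inspections, and global mode uses at most $|\mathcal X|+R$. Choosing the cheapest admissible mode proves both bounds. Step 1 makes $d_xn(\delta)$ LL deployments of norm $D$. ∎

## D PROOF OF LEMMA 1

Pad the measurements with zero vectors so that their number is fixed. For a transcript $o=(o_i)$, put $b=\sum_io_i\ell_i$ and $M=\sum_i\ell_i\ell_i^\top$. Both are functions of $o$. The transcript density under a parameter $\theta$ is

$$p_\theta(o)=p_0(o)\exp\big(b^\top\theta-\tfrac12\theta^\top M\theta\big).$$

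Let $\mathbb G$ be the standard Gaussian measure and let $\mathbb G_N$ be the empirical measure. Let $\bar p$ be the mixture of $p_\theta$ over $\theta\sim\mathcal N(0,2I)$. Gaussian integration gives

$$\bar p=p_0\det(I+2M)^{-1/2}\exp\big(b^\top(I+2M)^{-1}b\big),$$

$$\int p_\theta^2\,d\mathbb G=p_0^2\det(I+2M)^{-1/2}\exp\big(2b^\top(I+2M)^{-1}b\big).$$

For $Z_\theta=p_\theta/\bar p$, the exponential factors cancel. On every transcript,

$$\int Z_\theta^2\,d\mathbb G=\det(I+2M)^{1/2}\le e^{\operatorname{tr}M}\le e^\tau.\tag{12}$$

Fix $\kappa>0$. For $u>0$, the set $\{\theta:Z_\theta>u\}$ is defined by a quadratic inequality. Integrating over $u\in(0,\kappa)$ gives

$$\int\min(Z_\theta,\kappa)\,d\mathbb G_N\ge\int\min(Z_\theta,\kappa)\,d\mathbb G-\kappa\eta.$$

Also, $\mathbb E_{\bar p}Z_\theta=1$ for every $\theta$. Taking expectations in the last display and subtracting both sides from $1$, we obtain

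$$\mathbb E_{\bar p}\int(Z_\theta-\kappa)_+\,d\mathbb G_N\le\kappa\eta+\mathbb E_{\bar p}\int(Z_\theta-\kappa)_+\,d\mathbb G\le\kappa\eta+e^\tau/\kappa.$$

The last step uses $(Z-\kappa)_+\le Z^2/\kappa$ and (12). If $\mathcal L(o)$ is the list, the success probability is

$$\mathbb E_{\bar p}\frac1N\sum_{v\in\mathcal L(o)}Z_{\theta_v}\le4\kappa\eta+\kappa\eta+e^\tau/\kappa.$$

Choose $\kappa=\sqrt{e^\tau/(5\eta)}$. ∎

## E PROOF OF LEMMA 2

The supports of the $\omega_t$ are disjoint, so $|P|,\|\nabla P\|\le C_P$ for an absolute constant $C_P$ independent of $K$. Put

$$b_0=\min_r\max\{|1-2\beta(r)|,|\beta'(r)|\}\in(0,1],$$

and take $K\ge(C_P+1)/b_0$. Suppose that $\|\nabla U(x)\|<1/8$.

If $\|z_i\|\ge3$, then $V$ is locally independent of $z_i$, so $\|\nabla_{z_i}U\|\ge K-C_P\ge1$. Hence $\|z_0\|,\|z_1\|<3$. It follows that $q_j\le0$ for all $j$, and that $\nabla_{z_j}q_j=z_j-c_j$ for $j\ge1$.

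**Case 1: $s\in[t+\frac13,t+\frac23]$ for some $0\le t<T$.** Let $j\ge1$ be one of $t,t+1$, and let $j'$ be the other. Then

$$\langle\nabla_{z_j}U,z_j-c_j\rangle=\alpha_{j'}r_j^2+\alpha'(r_j)r_jq_{j'}-Kw\pi_j\beta'(r_j)r_j+K\langle\nabla_{z_j}h(\|z_j\|),z_j-c_j\rangle.$$

The last three terms are nonnegative. For the final one, this is because $h'$ vanishes unless $\|z_j\|\ge2>\|c_j\|$. Consequently, $\alpha_{j'}=1$ implies $r_j<1/8$, and therefore $\alpha_j=\beta_j=1$.

Since $\beta_{j'}>0$ implies $\alpha_{j'}=1$, the values $\beta_t$ and $\beta_{t+1}$ are both $0$ or both $1$. This includes $t=0$, where $\alpha_0=\beta_0=1$. Thus $V\in\{0,1\}$ and $\partial_sV=0$. We get $|\partial_sU|\ge K|1-2V|-C_P\ge1$, a contradiction.

**Case 2: $s\le T$ lies in none of these intervals.** Near $x$, we have $V=\beta_t$ for a single $t$. If $t=0$, then $|\partial_sU|\ge K-C_P\ge1$. Otherwise $w\ge1$, and $h(\|z_t\|)$ is locally zero wherever $\beta'(r_t)\ne0$. Considering the $s$ and $z_t$ derivatives,

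$$\|\nabla U\|\ge K\max\{|1-2\beta(r_t)|,|\beta'(r_t)|\}-C_P\ge1.$$

Both alternatives are contradictions.

**Case 3: $s>T$.** Here $P=0$ and $V=\beta_T$. If $r_T\ge1/4$, then $\partial_sU=K\ge1$. Hence $r_T<1/4$. ∎

## F PROOF OF LEMMA 3

We use three standard facts (Vershynin, 2018; Wainwright, 2019).

- If $Z$ is chi-square with $n$ degrees of freedom, then $\Pr(|Z/n-1|\ge\gamma)\le2e^{-n\gamma^2/8}$ for $0<\gamma<1$.
- A standard Gaussian $d\times k$ matrix has norm above $\sqrt d+\sqrt k+u$ with probability at most $e^{-u^2/2}$.
- On a class of VC dimension $n$, the expected uniform error of an empirical measure from $N$ independent samples is at most $C\sqrt{n/N}$.

Draw all $\theta_{t,v}$ independently from the standard Gaussian distribution. Since $m\ge(C_0/3)\log d$, each failure probability below is at most $1/10$ for large $C_0$.

**Claim 1.** Use the first fact with $\gamma=1/2$ for $\|c_{t,v}\|^2$ and for $\|c_{t,v}-c_{t,v'}\|^2/2$. Use the second with $u=\sqrt d/2$, noting that $k\le d/4$. The failure probability is at most $2TN^2e^{-m/32}+TNe^{-d/8}$.

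**Claim 2.** Sets defined by one quadratic inequality in $\mathbb R^{m+dk}$ have VC dimension at most $(m+dk+1)^2\le(4dm)^2$. By Markov's inequality and a union bound over $t$, the failure probability is at most $CTdm/(\eta\sqrt N)\le Cd^2e^{-m/400}$.

**Claim 3.** Condition on centers satisfying claim 1, and fix a path. Let $\mathbf B$ concatenate all the $B_{t,v}$. Let $\mathbf u$ have block $u_t$ at position $(t,v_t)$ and zeros elsewhere. Then $a=\lambda\mathbf B\mathbf u$ and $\|\mathbf u\|^2\le5\Gamma$. Write $\Delta_{t,v}$ for the blocks of $(\mathbf B^\top\mathbf B-I)\mathbf u$.

For fixed unit vectors $b,b'$, polarization and the first fact give

$$\Pr\big(|\langle\mathbf Bb,\mathbf Bb'\rangle-\langle b,b'\rangle|>\gamma\big)\le4e^{-d\gamma^2/8}.$$

Take $\gamma=8\sqrt{m/d}$ and $b'=\mathbf u/\|\mathbf u\|$, and let $b$ range over a $1/2$-net of the unit sphere of each block. Except with probability $4TN5^ke^{-8m}\le1/20$,

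$$\max_{t,v}\|\Delta_{t,v}\|\le16\sqrt{5m\Gamma/d}\le36\sqrt{c_*}=\frac1{32C_\psi}.\tag{13}$$

By Markov's inequality, with probability at least $9/10$, inequality (13) holds for at least half of all paths. Fix a dictionary for which this and claims 1 and 2 hold, and consider a path satisfying (13).

In instance (7), $y^*=\phi$. By (5),

$$\Phi=f_0+\langle a,\phi\rangle=\lambda U+\lambda\sum_{t,v}\langle\Delta_{t,v},\psi_{t,v}\rangle.$$

At most two features are active at any point, so

$$|\Phi-\lambda U|\le\lambda/16,\qquad\|\nabla\Phi-\lambda\nabla U\|\le\lambda/16.$$

Lemma 2 now gives $\|\nabla\Phi\|\ge\lambda/16=2\sqrt\epsilon$ whenever $r_T\ge1/4$.

It remains to check the assumptions with an absolute constant $L_0$.

- *Assumption 1.* We have $\|\mathbf B\mathbf u\|^2=\|\mathbf u\|^2+\sum_t\langle\Delta_{t,v_t},u_t\rangle\le5\Gamma+\sqrt{5T\Gamma}\le8\Gamma$. Thus $\|a\|\le32\sqrt8$ by (6). The noise satisfies $\mathbb E\exp(|\xi^{(0)}|^2/\sigma^2)=\sqrt2$.
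- *Assumption 2.* The map $\phi$ and its first two derivatives are bounded by $4C_\psi$, and $\nabla_yg=y-\phi(x)$. The first two derivatives of $f_0$ are $O(\lambda T)=O(1)$.
- *Assumption 3.* We have $\|y^*\|\le4C_\psi$ and $U(0)=-K$. For $s\le0$, $s-wV=-s-1\ge-1$. For $s\ge0$, $s-wV\ge-(2T+3)$. Therefore $\Phi(0)-\inf\Phi=O(\lambda T)=O(1)$. ∎

## G PROOF OF THEOREM 2

Fix the dictionary of Lemma 3 and reveal it to the algorithm. Draw $v_2,\dots,v_T$ independently and uniformly. Set

$$E_0=\frac{\sigma^2m^2}{10^5\lambda^2}.$$

Say that a point *hits room $t$* if $r_t<1/2$. We show that the output of an algorithm with budget $(T-1)E_0$ hits room $T$ with probability less than $1/4$.

**Reductions.** By conditioning on its random seed, assume that the algorithm is deterministic. Make it stop if it would exceed a budget or if it receives an answer on which it is undefined. LL deployments reveal nothing. In part (a), $f$ and $g$ do not depend on the path, so we reveal them and take $Q=0$. In part (b), we have $Q\le e^{m/400}$ for small $c_0$.

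A deployment of $y$ can be simulated by deploying $y/\sqrt n$ a total of $n$ times and dividing the sum of the observations by $\sqrt n$. This preserves both the observation law and the energy. We may therefore assume that every deployment has $\|y\|^2\le E_0$.

**Premature actions.** Write $B_t=B_{t,v_t}$ and $B_{T+1}=0$. At any time, let

$$X_t=\sum_i\|B_t^\top y_i\|^2,$$

summed over the deployments made so far. For $2\le t\le T$, call an action *premature for $t$* if the energy spent up to and including it is at most $(t-1)E_0$, and it is either

- a deployment after which $X_t>E_0$, or
- an inspection or final output that hits room $t$.

An output hitting room $T$ is premature for $T$. It therefore suffices to bound the probability that any premature action occurs.

Suppose that the first premature action is premature for $t$. We claim that after every earlier deployment,

$$X_{t-1}+X_{t+1}\le10E_0.\tag{14}$$

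No earlier action is premature for $t+1$, so $X_{t+1}\le E_0$. Likewise, $X_{t-1}\le E_0$ as long as the energy spent is at most $(t-2)E_0$. For $t=2$, this holds because that energy is zero. The remaining earlier deployments have total energy at most $2E_0$: at most $E_0$ for the one that crosses $(t-2)E_0$, and at most $E_0$ afterward. Since $\|B_{t-1}\|\le2$, they add at most $8E_0$ to $X_{t-1}$. This proves (14).

**A decoder for $v_t$.** Fix $t\in\{2,\dots,T\}$ and condition on all $v_j$ with $j\ne t$. A decoder that knows these indices simulates the algorithm as follows.

- It answers inspections using $f$ with the term $\lambda W_{t,v_t}$ removed. This is relevant only in part (b).
- It executes each proposed deployment unless that deployment would violate (14). In that case it halts without executing it.

Let $M=\sum_iy_iy_i^\top$ over all proposed deployments, including a final unexecuted one. Then $\operatorname{tr}M\le TE_0$. The decoder lists every $v$ for which

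$$\operatorname{tr}(B_{t,v}^\top MB_{t,v})>E_0,\tag{15}$$

and every $v$ for which an inspected or output point has $\|z_t-c_{t,v}\|<1/2$.

Couple the simulation and the real run by using the same noise. If the first premature action of the real run is premature for $t$, then (14) holds before it. No earlier inspection hits room $t$, since it would itself be premature. Removing $W_{t,v_t}$ therefore changes no earlier answer. The simulation proposes the same actions up to and including the premature one, so its list contains $v_t$.

**The list is short.** Fix $M\ne0$, and let $B$ have independent $\mathcal N(0,1/d)$ entries. Diagonalizing $M$ shows that $d\operatorname{tr}(B^\top MB)/\operatorname{tr}M$ is a convex combination of chi-square variables with $k$ degrees of freedom. Each such variable $Z$ has $\mathbb Ee^{Z/4}=2^{k/2}$. Jensen's and Markov's inequalities, with (6), give

$$\Pr\big(\operatorname{tr}(B^\top MB)>E_0\big)\le2^{k/2}e^{-d/(4T)}\le e^{-m}\le\eta.$$

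This is trivial for $M=0$. Since (15) is a quadratic inequality in $\theta_{t,v}$, at most $2\eta N$ indices satisfy it, whatever $M$ is. By separation of the centers, the inspected and output points add at most $Q+1\le2\eta N$ indices. The list therefore has size at most $4\eta N$.

**The measurements are weak.** Let $B_j^+$ and $B_j^-$ be the blocks of $B_j$ that multiply $c_{j+1}$ and $c_{j-1}$. The part of $a$ that depends on $v_t$ is

$$\lambda\big((B_{t-1}^++B_{t+1}^-)c_t+B_tu_t\big),$$

and $u_t$ is known to the decoder. Subtract the known part of an observation and multiply by $2/\sigma$. The result is $\langle\theta_{t,v_t},\ell(y)\rangle$ plus standard Gaussian noise, where

$$\ell(y)=\frac{2\lambda}\sigma\left(\frac{(B_{t-1}^++B_{t+1}^-)^\top y}{\sqrt m},\ \frac{yu_t^\top}{\sqrt d}\right).$$

The decoder enforces (14). Together with (6), this shows that on every run the executed deployments satisfy

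$$\sum_i\|\ell(y_i)\|^2\le\frac{4\lambda^2}{\sigma^2}\left(\frac{20E_0}m+\frac{5\Gamma E_0}d\right)\le\frac{100\lambda^2E_0}{\sigma^2m}=\frac m{1000}.$$

Lemma 1 bounds the decoder's success probability by $2\sqrt{5\eta e^{m/1000}}\le5e^{-m/1500}$. Summing over $t$, a premature action occurs with probability at most $5Te^{-m/1500}$. This is less than $1/4$ for large $C_0$, because $T\le d$.

**Conclusion.** Suppose that the algorithm returns an $\epsilon$-stationary point on every instance satisfying Assumptions 1–3. On each path covered by claim 3 of Lemma 3, Markov's inequality gives $\Pr(r_T\ge1/4)\le1/4$ for its output. At least half of all paths are covered, so the output hits room $T$ with overall probability at least $3/8$. This is a contradiction.

The required budget is therefore at least

$$(T-1)E_0=\Omega(T\sigma^2d_x^2/\epsilon).$$

Substituting the two values of $T$ proves parts (a) and (b). ∎
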